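# Does StARS Stop? The Graphical Lasso Path Stays Sparse in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stability Approach to Regularization Selection (StARS) lowers the graphical lasso penalty until graphs fitted to subsamples of size $b$ disagree on a fixed fraction of all pairs of variables. This presupposes that a small enough penalty produces a graph with many edges. We show that in high dimensions it does not. For Gaussian data with any well-conditioned covariance matrix, if $p\ge b^{1+\alpha}$ for some $\alpha>0$ and $\log p=b^{o(1)}$, then with high probability every graph on the regularization path has $o(p^2)$ edges. No sparsity or irrepresentability is assumed, and the penalty may be arbitrarily small. Consequently StARS never reaches its threshold and returns the last point of whatever grid it is given. The exponent is sharp: for independent variables and $p\le 38b$, the default threshold is reached. With the recommended subsample size, the transition occurs at $p=n^{1/2+o(1)}$.

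## 1 Introduction

An undirected graphical model describes which of $p$ variables are conditionally independent. For Gaussian data the graph is commonly estimated by the graphical lasso, or glasso (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008). The glasso gives one graph for each penalty $\lambda>0$, and the user must choose among them.

Liu, Roeder and Wasserman (2010) proposed StARS for this choice. It fits the path to subsamples of size $b=\lfloor10\sqrt n\rfloor$ and lowers $\lambda$ until the average instability of an edge exceeds $\beta=0.05$. They describe an instability curve that rises as edges enter and falls again once the graphs are dense, and their theory allows $p$ to be far larger than $n$. We ask whether the curve reaches $\beta$ at all in that regime.

The answer depends on how many edges the glasso can select. Müller et al. (2016) bound the instability in terms of the average edge density, and use the bound to save computation. For neighborhood selection (Meinshausen and Bühlmann, 2006) the density is $O(b/p)$, because a lasso regression in general position selects at most $b$ variables (see Tibshirani, 2013). The glasso has no such algebraic bound: a sample covariance matrix of rank one can give the complete graph.

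Existing results on the glasso graph concern penalties above the noise level. Ravikumar et al. (2011) exclude false edges for suitable $\lambda\gtrsim\sqrt{\log p/b}$ under irrepresentability. Witten et al. (2011) and Mazumder and Hastie (2012) identify the connected components, which gives no upper bound once the graph is connected. Bernstein and Outlaw (2023) study numerically the graphs selected from few samples. Error bounds in a matrix norm do not count edges, since an arbitrarily small entry is still an edge. We know of no published nontrivial upper bound that covers the whole path.

We prove that
$$\mathbb E\max_{\lambda>0}|\hat E(\lambda)|=o(p^2)\qquad\text{when } p\ge b^{1+\alpha},\ \log p=b^{o(1)},$$
for every covariance matrix with bounded condition number. It follows that the instability tends to zero uniformly in $\lambda$.

Section 2 collects basic facts about the glasso. Section 3 recalls StARS and outlines the argument. Section 4 contains the theorems and their proofs, and Section 5 gives examples.

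## 2 The Graphical Lasso Path

Consider $b$ independent Gaussian observations with covariance $\Sigma$, and put $m=b-1$ and $L=\log p$. The sample covariance can be written $S=X^TX/m$, where $X\in\mathbb R^{m\times p}$ has independent $N(0,\Sigma)$ rows. Its columns are $x_1,\dots,x_p$. The glasso estimator is
$$\Omega=\hat\Omega(\lambda)=\arg\min_{\Theta\succ0}\{-\log\det\Theta+\langle S,\Theta\rangle+\lambda\,\mathrm{pen}(\Theta)\},$$
where $\mathrm{pen}$ is the entrywise $\ell_1$ norm, with or without the diagonal. The edge set $\hat E(\lambda)$ consists of the pairs $i<j$ with $\Omega_{ij}\ne0$.

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. With $W=\Omega^{-1}$, the optimality conditions give
$$\|W-S\|_\infty\le\lambda,\qquad |W_{ij}-S_{ij}|=\lambda\ \text{ on }\hat E(\lambda),\qquad\langle S,\Omega\rangle+\lambda\,\mathrm{pen}(\Omega)=p.\tag{2.1}$$

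We let $b\to\infty$ and assume, for constants $c_0,\alpha>0$:

* **(C1)** $c_0I\preceq\Sigma\preceq I$.
* **(C2)** $p\ge b^{1+\alpha}$ and $\log p=b^{o(1)}$.

Rescaling the data only reparametrizes the path, so (C1) just bounds the condition number. The letters $c,C$ denote positive constants that depend on $c_0,\alpha$ and may change between uses. By (C2), $m/p\le p^{-c}$, and every power of $L$ is $o(m^c)$.

Standard Gaussian concentration and union bounds show that the following event $\mathcal E$ has probability tending to one:
$$\|S-\Sigma\|_\infty\le\tau:=C\sqrt{L/m},\qquad\Big\|\frac{XX^T}{p}-\frac{\operatorname{tr}\Sigma}{p}I\Big\|_{\rm op}\le m^{-c},$$
$$\Big\|\sum_{j\in\mathcal I}x_jx_j^T\Big\|_{\rm op}\le C(m+|\mathcal I|L)\quad\text{for all }\mathcal I\subset\{1,\dots,p\}.$$
On $\mathcal E$, for every $\lambda>0$,
$$\operatorname{tr}\Omega\le Cp/\eta,\qquad\eta:=\min(1,\lambda/\tau).\tag{2.2}$$
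To see this, let $\tilde\Sigma$ be $\Sigma$ with its diagonal replaced by that of $S$, and put $W_0=(1-\eta)S+\eta\tilde\Sigma$. Then $W_0-S$ has zero diagonal and entries bounded by $\lambda$, so $\langle\Omega,W_0\rangle\le p$ by (2.1). Also $W_0\succeq\eta(c_0-\tau)I$.

## 3 Regularization Selection

### 3.1 The StARS Rule

From $n$ observations, draw $N$ random subsamples of size $b$. Let $\hat\theta_{ij}(\lambda)$ be the fraction of them whose graph contains $(i,j)$. The total instability is
$$\hat D_b(\lambda)=\binom p2^{-1}\sum_{i<j}2\hat\theta_{ij}(\lambda)\{1-\hat\theta_{ij}(\lambda)\}.$$
StARS selects the smallest grid value $\lambda$ such that $\hat D_b\le\beta$ at $\lambda$ and at all larger penalties.

### 3.2 Outline of the Argument

By (2.1), it suffices to show that few entries of $W-S$ attain the bound $\lambda$. The matrix $S$ has rank $m\ll p$, while (2.2) says that most eigenvalues of $W$ are at least of order $\eta$. For small $\lambda$ the diagonals of $W$ and $S$ differ by $o(\eta)$. The low-rank part of $W$ must therefore be the Gram matrix of vectors shorter than those of $S$.

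This shrinkage forces $W_{ij}-S_{ij}$ to decrease with $S_{ij}$, on average. If a positive fraction of pairs were at the bound, similar pairs with unusual values of $S_{ij}$ would exceed it. The main difficulty is to make this comparison uniform as $\lambda\to0$.

We borrow several techniques. Conditioning on random coordinates to create independence goes back to Montanari (2008) and Raghavendra and Tan (2012). Conditioning on a noisy observation to reduce covariance follows Eldan (2020) and El Alaoui and Montanari (2022). Independent and slightly correlated Gaussian pairs are compared in a similar spirit by Chakrabarti and Regev (2012). Sparsification by random rounding is as in Arora et al. (2006).

We also use the inequality of Talagrand (1996): any law $\pi$ on $\mathbb R^q$ can be coupled with $N(0,I_q)$ so that the mean squared distance is at most $2\,\mathrm{KL}(\pi\,\|\,N(0,I_q))$.

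## 4 Theoretical Properties

We first prove a theorem about kernels of two independent random elements. We then apply it to the glasso, and finally to StARS.

### 4.1 Shrinking Kernels

For a random vector $F$, write $\|F\|=(\mathbb E|F|^2)^{1/2}$. For a subspace $U$, write $F_U=\Pi_UF$ for the orthogonal projection. We repeatedly use Bessel's inequality: if $\gamma$ is standard Gaussian on a subspace, then
$$|\mathbb EF|^2+\|\mathbb EF\gamma^T\|_F^2\le\|F\|^2.$$

A *vertex* is a random element $(\sigma,g,x,a,\psi)$, where $\sigma$ is a scalar, $g,x,a\in\mathbb R^m$, and $\psi$ lies in a Euclidean space. We may enlarge a vertex by auxiliary randomness. Primes denote independent copies. Define
$$k=\frac{\langle a,x'\rangle+\langle x,a'\rangle+\langle\psi,\psi'\rangle}{\sqrt m},\qquad d=-\frac{2\langle a,x\rangle+|\psi|^2}{m}.$$
The variable $d$ measures shrinkage. Consider a sequence of vertex laws, with $\log m\le L=m^{o(1)}$ and levels $1\le\ell\le L^7$, such that:

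* **(K1)** $g\sim N(0,I_m)$ is independent of $\sigma\in[c,1]$. The error $e=x-\sigma g$ has $\|e\|^2\le m^{1-c}$, and $\mathbb Exx^T\preceq CI$.
* **(K2)** $d\ge-o(1)$ surely, and $\mathbb P(d<s)\le Cs+o(1)$ for each fixed $s>0$.
* **(K3)** $\mathbb P(|k|>\ell)\le\exp(-cL)$ and $\|\mathbb E\psi\psi^T\|_F\le L^7\sqrt m$.
* **(K4)** One of the following holds.
  * **(a)** $a=-x/2$ and $\|\psi\|^2\le Cm$.
  * **(b)** $\ell\le C\sqrt L$, $\ \|a\|^2+\|\psi\|^2\le CLm$, $\ \mathbb E\psi x^T=0$, and $\|\mathbb E(ax^T-xa^T)\|_*\le m^{1-c}$. Moreover, $\mathbb E[w|a|^2]\le L^3m(\mathbb Ew+m^{-c})$ for every $[0,1]$-valued function $w$ of the vertex.

**Theorem 4.1 (No Mass at the Boundary).** *Under (K1)–(K4), $\mathbb P(|k|\ge\ell-3)\to0$.*

*Proof.* The assumptions give $\|k\|\le CL^7$. They also show that $\|a\|\|e\|$, multiplied by any power of $L$, is $o(m)$.

**Step 1: tilting.** Let $v$ and $\gamma$ be independent functions of the vertex, with $\gamma$ standard Gaussian on a subspace of dimension at most $q$, where $q\ge m/L$. Put $\rho=c_1\sqrt{L/q}$ for a small constant $c_1$, and let $\varrho=\varrho(v,v')\in[-\rho,\rho]$. Let $M$ be the likelihood ratio, at $(\gamma,\gamma')$, of a Gaussian pair with cross-covariance $\varrho I$ against an independent pair. Then $\mathbb E[M\mid v,v']=1$ and
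$$\mathbb EM^4\le\{(1-\rho^2)^3(1-9\rho^2)\}^{-q/2}\le\exp(7c_1^2L).$$
For small $c_1$, Hölder's inequality and (K3) give $\mathbb E[M|k|1_{|k|>\ell}]=o(1)$.

By Mehler's formula, the kernel $M-1-\varrho\langle\gamma,\gamma'\rangle$ has operator norm at most $\rho^2$ on Gaussian $L^2$. Any kernel $T$ satisfies
$$|\mathbb E[T\langle F,G'\rangle]|\le\|T\|_{\rm op}\|F\|\|G\|.\tag{4.1}$$
Let $|w|\le1$ be either a function of $(v,v')$, or of the form $\pm\omega\omega'$ for a function $|\omega|\le1$ of the vertex. Apply (4.1) conditionally on $(v,v')$. The Mehler remainder contributes $O(\rho^2L\sqrt m)=o(1)$ to $\mathbb E[wMk]$, and so
$$\mathbb E[wk]+\mathbb E[w\varrho\langle\gamma,\gamma'\rangle k]\le\ell\,\mathbb E[|w|M]+o(1).\tag{4.2}$$

In case (b), take $v$ constant, $\gamma=g_U$ with $\dim U\le q$, $\varrho=\rho$ and $w=\pm\omega\omega'$. This gives $|\mathbb E[\omega\omega'\langle g_U,g'_U\rangle k]|\le(2\ell+o(1))/\rho\le C\sqrt q$. Equivalently,
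$$\Big|\,2\big\langle\mathbb E\omega ag_U^T,\ \mathbb E\omega xg_U^T\big\rangle+\|\mathbb E\omega\psi g_U^T\|_F^2\,\Big|\le C\sqrt{mq}.\tag{4.3}$$

**Step 2: $\|\psi\|^2\le Cm$.** Only case (b) needs proof. Use (4.3) with $U=\mathbb R^m$, $q=m$ and $\omega=\sigma$. Since $\mathbb E\psi x^T=0$,
$$\|\mathbb E\sigma\psi g^T\|_F^2=\mathbb E\langle\psi,\psi'\rangle\langle e,e'\rangle\le\|\mathbb E\psi\psi^T\|_F\,\|\mathbb Eee^T\|_F\le CL^7\sqrt m\,\|e\|=o(m),$$
where we used $\mathbb Eee^T\preceq CI$. The matrix $\mathbb E\sigma xg^T$ is within $\|e\|$ of $(\mathbb E\sigma^2)I$ in Frobenius norm. The first term of (4.3) is thus $2\,\mathbb E\sigma^2\,\mathbb E\langle a,x\rangle+o(m)$. Hence $|\mathbb E\langle a,x\rangle|\le Cm$, and (K2) gives
$$\|\psi\|^2=-m\,\mathbb Ed-2\,\mathbb E\langle a,x\rangle\le Cm.$$

**Step 3: $a$ is small outside a small subspace.** For fixed $K\ge1$, let $U(K)$ be spanned by the eigenvectors of $\mathbb Eaa^T$ with eigenvalues above $L^2/K$, and let $V(K)=U(K)^\perp$. Then $\dim U(K)\le CKm/L$. We claim that
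$$\nu(K):=\limsup_{m\to\infty}\frac{\|a_{V(K)}\|}{\sqrt{Lm}}\longrightarrow0\quad\text{as }K\to\infty.\tag{4.4}$$
In case (a), $\nu(K)=0$, and $U(K)=\{0\}$ for large $m$.

In case (b), write $V=V(K)$ and $z=a_V1\{|a_V|^2\ge m\}$. Fix $t>1$, let $G\sim N(0,1)$, and put
$$f(s)=\frac{\operatorname{sign}(s)1_{|s|>t}}{\mathbb E|G|1_{|G|>t}}.$$
Then $\mathbb EGf(G)=1$, $\ \mathbb E|f(G)|\le1/t$, and $|f|\le C_t$ for a constant depending on $t$. We test $k$ against
$$T=\sigma|z'|\,f(\langle g,z'\rangle/|z'|),$$
with $T=0$ if $z'=0$. The last condition in (b), with (K3) and Cauchy–Schwarz, gives $\mathbb E[|Tk|1_{|k|>\ell}]=o(\sqrt m)$. Therefore
$$\sqrt m\,\mathbb E[Tk]\le\sqrt m\,\ell\,\|z\|/t+o(m)\le CLm/t+o(m).\tag{4.5}$$

Let $f_j$ be the normalized Hermite coefficients of $f$, and let $\phi$ be the angle between $z'$ and $z''$. The kernel of $T^*T$ is
$$(\mathbb E\sigma^2)\,\langle z',z''\rangle\sum_{j\text{ odd}}f_j^2\cos^{j-1}\phi.$$
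The sum is a positive semidefinite kernel with diagonal at most $C_t^2$, and $\mathbb Ezz^T\preceq(L^2/K)I$. The Schur product inequality gives $\|T\|_{\rm op}\le C_tL/\sqrt K$. By (4.1) and Step 2,
$$|\mathbb E[T\langle\psi,\psi'\rangle]|\le CC_tLm/\sqrt K.$$
In the other two terms of $\sqrt m\,\mathbb E[Tk]$, (4.1) lets us replace $x$ by $\sigma g$ at cost $o(m)$. One of them becomes
$$\mathbb E[T\sigma\langle g,a'\rangle]=(\mathbb E\sigma^2)\|z\|^2.$$

For the remaining term $\mathbb E[T\sigma'\langle a,g'\rangle]$, split $T=T_1+T_3$ with $T_1=\sigma\langle g,z'\rangle$. Put $\Gamma=\mathbb E\sigma ag^T$. Since $|z-a_V|\le\sqrt m$, the contribution of $T_1$ is $\operatorname{tr}(\Pi_V\Gamma^2)+O(m\sqrt L)$. We have $\|\Pi_V\Gamma\|_{\rm op}\le L$ and $\|\Gamma-\Gamma^T\|_*\le m^{1-c}+2\|a\|\|e\|$. Thus
$$\operatorname{tr}(\Pi_V\Gamma^2)=\|\Pi_V\Gamma\|_F^2+\operatorname{tr}\{\Pi_V\Gamma(\Gamma-\Gamma^T)\}\ge-o(m).$$

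The kernel $T_3$ has only Hermite degrees three and higher in $g$. By Cauchy–Schwarz, the square of its contribution is at most
$$C_t^2\,\|a\|^2\,\mathbb E\big[|\langle g',g''\rangle|\,|z'||z''||\cos\phi|^3\big].$$
The event $|\langle g',g''\rangle|>m^{0.6}$ contributes $o(1)$ to the expectation, by Cauchy–Schwarz and Gaussian tail bounds. On its complement use $|z'||z''||\cos\phi|^3\le\langle z',z''\rangle^2/m$, whose mean is at most $L^4$. So $T_3$ contributes $O(L^3m^{0.8})=o(m)$.

Combining these estimates with (4.5) gives
$$\|z\|^2\le CLm\,(1/t+C_t/\sqrt K)+o(Lm).$$
Since $\|a_V\|^2\le\|z\|^2+m$, letting $K\to\infty$ and then $t\to\infty$ proves (4.4).

**Step 4: recognizing the boundary from little information.** Suppose that $\mathbb P(|k|\ge\ell-3)\ge\delta>0$ along a subsequence. Fix a small $\varepsilon>0$. Choose $K$ with $\nu(K)\le\varepsilon$, and then $K'$ with $\nu(K')\le\varepsilon^2/K$. Below, $C$ does not depend on $\varepsilon$, $K$ or $K'$.

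Put
$$F=\big(L^{-1/2}a_{U(K)},\ L^{1/2}x_{U(K)},\ \psi\big),$$
so that $\|F\|^2\le CKm$. Let $\mathsf J$ swap the first two blocks. Since $\mathbb Exx^T\preceq CI$, the kernel $\langle F,\mathsf JF'\rangle/\sqrt m$ is within $C\|a_{V(K)}\|/\sqrt m\le C\varepsilon\sqrt L$ of $k$ in $L^2$.

Let $u$ be $F$ plus independent $N(0,\varsigma^2I)$ noise, where $\varsigma^2=\varepsilon^2L/K$, and let $\bar F=\mathbb E[F\mid u]$. The Gaussian channel bound for mutual information gives
$$I(F;u)\le\frac{\|F\|^2}{2\varsigma^2}\le\frac{CK^2m}{\varepsilon^2L}.\tag{4.6}$$
In every direction $\bar F$ estimates $F$ at least as well as $u$ does, so $\mathbb E(F-\bar F)(F-\bar F)^T\preceq\varsigma^2I$. Hence $H=\langle\bar F,\mathsf J\bar F'\rangle/\sqrt m$ satisfies
$$\|k-H\|\le C\varepsilon\sqrt L+2\varsigma\|F\|/\sqrt m\le C\varepsilon\sqrt L.$$

Define $h=\operatorname{sign}(H)\,1\{|H|\ge\ell-3-\sqrt{\varepsilon L}\}$, with $\operatorname{sign}(0)=1$. This is a symmetric function of $(u,u')$. For small $\varepsilon$ and large $m$, Chebyshev's inequality and the definition of $h$ give
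$$\mathbb E|h|\ge\delta-C\varepsilon\ge\delta/2,\qquad\mathbb E[\ell|h|-hk]\le C\sqrt{\varepsilon L}.\tag{4.7}$$

**Step 5: tilting with $h$ held fixed.** From now on let $U=U(K')$, $V=V(K')$ and $v=(u,\sigma,g_U)$. Since $g_V$ is independent of $(\sigma,g_U)$, we have $I(g_V;v)\le I(F;u)$. Talagrand's inequality, applied conditionally on $v$, gives a standard Gaussian $\gamma$ on $V$ that is independent of $v$ and has $\|g_V-\gamma\|^2\le2I(F;u)$. By (4.6) and the choice of $K'$,
$$\|a_V\|\,\|g_V-\gamma\|\le C\varepsilon m.\tag{4.8}$$

Apply (4.2) with $q=m$, $w=h$ and $\varrho=-\rho\sigma\sigma'h$. By (4.7) and symmetry,
$$\mathbb E\Big[|h|\sigma\sigma'\langle\gamma,\gamma'\rangle\big(2\langle a,x'\rangle+\langle\psi,\psi'\rangle\big)\Big]\ge-C\sqrt\varepsilon\,m.\tag{4.9}$$
Put $\chi=\mathbb E[|h|\sigma'^2\mid v]\in[0,1]$ and $\bar\psi=\mathbb E[\psi\mid v]$. Because $\sigma$ and $g_U$ are functions of $v$,
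$$\mathbb E[x\gamma^T\mid v]=\sigma\Pi_V+\sigma\,\mathbb E[(g_V-\gamma)\gamma^T\mid v]+\mathbb E[e\gamma^T\mid v].$$
The middle matrix has range in $V$, so it pairs only with the component $a_V$. Conditional Bessel and (4.8) therefore give
$$\mathbb E[|h|\sigma\sigma'\langle\gamma,\gamma'\rangle\langle a,x'\rangle]=\mathbb E[\chi\sigma\langle a,\gamma\rangle]+O(\varepsilon m)=\mathbb E[\chi\langle a_V,x\rangle]+O(\varepsilon m).$$

For the $\psi$ term, let $\Psi=\mathbb E[\psi\gamma^T\mid v]$. Use
$$2\sigma\sigma'\langle\Psi,\Psi'\rangle\le\sigma'^2\|\Psi\|_F^2+\sigma^2\|\Psi'\|_F^2,\qquad\|\Psi\|_F^2\le\mathbb E[|\psi|^2\mid v]-|\bar\psi|^2.$$
Then (4.9) yields
$$\mathbb E\big[\chi\,(2\langle a_V,x\rangle+|\psi|^2-|\bar\psi|^2)\big]\ge-C\sqrt\varepsilon\,m.\tag{4.10}$$

**Step 6: the shrinkage cannot lie in $U$.** We claim that
$$\mathbb E\big[\chi\,(2\langle a_U,x\rangle+|\bar\psi|^2)\big]\ge-o(m).\tag{4.11}$$
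This is trivial in case (a). In case (b), put $\bar\chi=\mathbb E\chi\sigma^2\ge c\delta$ and $\Delta=\mathbb E[\chi\sigma^2(gg^T-I)]$. Since $\operatorname{Var}(g^T\Xi g)=2\|\Xi\|_F^2$ for symmetric $\Xi$, we have $\|\Delta\|_F^2\le2$. So there is a subspace $U_0\subset U$, of codimension at most $2\sqrt m$ in $U$, on which $y^T\Delta y\le m^{-1/4}|y|^2$.

Apply (4.3) on $U_0$, with $\omega=\chi\sigma$ and $q=CK'm/L$. Its right side is $o(m)$. The matrix $\mathbb E\omega xg_{U_0}^T$ is within $\sqrt2+\|e\|$ of $\bar\chi\Pi_{U_0}$ in Frobenius norm, and $\|g_U-g_{U_0}\|^2\le2\sqrt m$. Hence the first term of (4.3) equals
$$2\bar\chi\,\mathbb E[\chi\langle a_U,x\rangle]+o(m).$$
In the second term we may replace $\psi$ by $\bar\psi$, because $\omega g_{U_0}$ is a function of $v$. Cauchy–Schwarz in each coordinate of $\bar\psi$ bounds that term by $(\bar\chi+m^{-1/4})\,\mathbb E[\chi|\bar\psi|^2]$. Dividing by $\bar\chi$ proves (4.11).

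Adding (4.10) and (4.11) gives $\mathbb E[\chi d]\le C\sqrt\varepsilon+o(1)$. By (K2) with $s=\varepsilon^{1/4}$,
$$c\delta\le\mathbb E\chi\le\mathbb P(d<s)+\frac{\mathbb E[\chi d]+o(1)}{s}\le C\varepsilon^{1/4}+o(1).$$
This is a contradiction for small $\varepsilon$. ∎

### 4.2 The Density of the Path

**Theorem 4.2 (Uniform Sparsity).** *Under (C1) and (C2), the glasso fitted to $b$ observations satisfies*
$$\mathbb E\Big[\max_{\lambda>0}|\hat E(\lambda)|\Big]\Big/\binom p2\longrightarrow0.$$

*Proof.* Since $\hat\Omega(\lambda)$ is continuous, the maximum is attained at a rational $\lambda$, which we choose as a measurable function of $X$. On $\mathcal E$ the graph is empty for $\lambda\ge2$.

Suppose the theorem fails. Then, along a subsequence, there are $\delta>0$ and an event $\mathcal F\subset\mathcal E$ of probability at least $\delta$ on which $|\hat E(\lambda)|\ge\delta p^2$ and $\lambda$ lies in a fixed one of the ranges
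$$(0,\tau),\qquad[\tau,L^6/\sqrt m),\qquad[L^6/\sqrt m,2].$$
We work under $\mathbb P(\cdot\mid\mathcal F)$ throughout.

If $Y$ takes at most $\exp(\mathcal H)$ values, the conditional law of $X$ given $Y$ has mean divergence at most $\mathcal H+\log(1/\delta)$ from the original Gaussian law. By Talagrand's inequality and $\Sigma\preceq I$, there is then a matrix $X^\circ$ with that Gaussian law, *independent of $Y$*, such that
$$\mathbb E\|X-X^\circ\|_F^2\le2\mathcal H+2\log(1/\delta).\tag{4.12}$$
Steps 1–3 treat the first two ranges, and Step 4 treats the third.

**Step 1: decomposing $W-S$.** Put $R=(W-S)/\eta$ and $\ell_0=\sqrt m\max(\tau,\lambda)\le L^6$. By (2.1), $\sqrt m\,|R_{ij}|\le\ell_0$, with equality on edges. We construct a representation
$$mR=X^TA+A^TX+mQ,\qquad Q\succeq0.$$
Let $a_j$ be the columns of $A$, and let $P$ be the projection onto the range of $Q$.

If $\lambda\ge\tau$, take $A=-X/2$ and $Q=W$. Then $P=I$ and $\operatorname{tr}Q\le4p$.

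If $\lambda<\tau$, let $P$ project onto the null space of $X$, and take
$$Q=PRP=PWP/\eta,\qquad A=m(XX^T)^{-1}XR-\tfrac12BX,$$
$$B=m(XX^T)^{-1}XRX^T(XX^T)^{-1}.$$
Here $\operatorname{tr}Q=\operatorname{tr}R-\langle I-P,R\rangle\le(1+\sqrt m)p\tau\le Cp\sqrt L$. On $\mathcal E$, the columns of $m(XX^T)^{-1}XR$ have norm at most $C\sqrt{Lm}$, and $\|B\|_F\le C\sqrt{Lm}$. Thus $\|A\|_F^2\le CLmp$.

For weights $w_j\in[0,1]$ with average $\bar w$, apply the third property of $\mathcal E$ to their level sets. This gives
$$\frac1p\sum_jw_j|a_j|^2\le CLm\,(L\bar w+m/p).\tag{4.13}$$
Also $AX^T=BXX^T/2$ with $B$ symmetric, so the second property of $\mathcal E$ gives
$$\|AX^T-XA^T\|_*/p\le m^{1-c}.\tag{4.14}$$

In both cases $\|Q\|_F\le Cp\ell_0/\sqrt m$. The Schur complement inequality $(PWP)^+\preceq W^{-1}$ and (2.2) give $\operatorname{tr}Q^+\le Cp$, where $Q^+$ is the pseudoinverse.

**Step 2: removing the small eigenvalues.** Let $\kappa=p/m\ge p^c$. By spectral calculus define $Q_0=\min(Q,\kappa^{0.9})$ and $Q_1=Q-Q_0$. Then $\operatorname{rank}Q_1\le Cm\kappa^{0.1}\sqrt L$. Choose vectors $\psi_j$ of this dimension with $\langle\psi_i,\psi_j\rangle=m(Q_1)_{ij}$. If $\lambda<\tau$, then $Q_1X^T=0$, and so $\sum_j\psi_jx_j^T=0$.

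For the triples $\xi_j=(x_j,a_j,\psi_j)$, the quantities of Section 4.1 are
$$k_{ij}=\sqrt m\,(R-Q_0)_{ij},\qquad d_j=(Q_0)_{jj}-R_{jj}.$$
The average of $m(Q_0)_{ij}^2$ over all pairs is at most $m\kappa^{0.9}\operatorname{tr}Q/p^2\le p^{-c}$. Hence
$$|k_{ij}-\sqrt m\,R_{ij}|\le\tfrac12\quad\text{for all but a fraction }p^{-c}\text{ of pairs}.\tag{4.15}$$

Next, $\operatorname{tr}Q_0^+\le\operatorname{tr}Q^++p\le Cp$, and Cauchy–Schwarz gives $P_{jj}^2\le(Q_0)_{jj}(Q_0^+)_{jj}$. At most $2m$ indices have $P_{jj}<1/2$. Since $|R_{jj}|\le L^6/\sqrt m$, for fixed $s>0$ we obtain
$$\min_jd_j\ge-o(1),\qquad\#\{j:d_j<s\}\le2m+Csp.\tag{4.16}$$

**Step 3: making two vertices independent.** The components of $\xi_j$ have norm at most $p^2$. Round their coordinates to multiples of $p^{-10}$, giving $\tilde\xi_j$. For any two triples of this size, rounding changes the kernel by less than $1/4$. A rounded triple takes at most $\exp(m\kappa^{0.2})$ values.

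Let $J,J',J_1,J_2,\dots$ be independent uniform indices, and put $Y_r=(\lfloor\ell_0\rfloor,\tilde\xi_{J_1},\dots,\tilde\xi_{J_r})$. By exchangeability and the chain rule,
$$\sum_{0\le r<m\kappa^{0.3}}I(\tilde\xi_J;\tilde\xi_{J'}\mid Y_r)=\sum_{0\le r<m\kappa^{0.3}}I(\tilde\xi_J;\tilde\xi_{J_{r+1}}\mid Y_r)\le m\kappa^{0.2}.$$
So some $Y=Y_r$ has $I(\tilde\xi_J;\tilde\xi_{J'}\mid Y)\le\kappa^{-0.1}$. It takes at most $\exp(2m^2\kappa^{0.5})$ values. Construct $X^\circ$ by (4.12), independently of $J,J'$. Then $\mathbb E|x_J-x_J^\circ|^2\le Cm\kappa^{-0.5}$ for large $m$.

By the inequalities of Pinsker and Markov, there is a value $y$ such that, given $Y=y$:

* the law of $(\tilde\xi_J,\tilde\xi_{J'})$ is within $p^{-c}$ of the product of its marginals in total variation;
* the mean of $|x_J-x_J^\circ|^2$ is at most $m^{1-c}$.

Take as vertex law the conditional law, given $Y=y$, of
$$\sigma=\Sigma_{JJ}^{1/2},\qquad g=x_J^\circ/\sigma,\qquad(x,a,\psi)=\xi_J.$$
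Put $\ell=\lfloor\ell_0\rfloor+2$, which is determined by $y$.

Since $X^\circ$ is independent of $(Y,J)$, (K1) holds. The bounds on averages over $j$ in Steps 1 and 2 hold surely on $\mathcal F$, so they pass to this law. In particular, (4.16) gives (K2), and
$$\|\mathbb E\psi\psi^T\|_F\le\mathbb E\big[m\|Q\|_F/p\mid Y=y\big]\le L^7\sqrt m.$$
If $\lambda\ge\tau$ we are in case (K4a). If $\lambda<\tau$ we are in case (K4b), by (4.13), (4.14) and the bounds on $\|A\|_F$ and $\operatorname{tr}Q$.

Finally, (4.15), the rounding bound and the total variation bound show that two *independent* vertices satisfy
$$\mathbb P(|k|>\ell)\le p^{-c},\qquad\mathbb P(|k|\ge\ell-3)\ge\delta-p^{-c}.$$
The first inequality completes (K3). The second contradicts Theorem 4.1.

**Step 4: large penalties.** Let $L^6/\sqrt m\le\lambda\le2$. Then $W_{jj}\le4$, and (2.1) and (2.2) give $\|\Omega\|_1\le Cp\sqrt m/L^6$. We show that $W$ has a description too short to follow the noise in $S$.

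Split the spectral decomposition of $W$ as $W_1+W_2+W_3$. Here $W_1$ contains the eigenvalues above $L^2p/m$, and $W_3$ contains those below $p/(mL)$. Since $\operatorname{tr}W\le4p$,
$$\operatorname{rank}W_1\le4m/L^2,\qquad\operatorname{rank}W_2\le4mL,\qquad\|W_3\|_F^2\le4p^2/(mL).$$

Round the entries of $\Omega$, independently and without bias, to adjacent multiples of $\vartheta=1/(L^3\sqrt m)$. Entry $(i,j)$ then has variance at most $\vartheta|\Omega_{ij}|$. Because $(W_2)_{jj}\le4$, Markov's inequality provides an outcome $\tilde\Omega$, not necessarily symmetric, with
$$\|\tilde\Omega-\Omega\|_F^2+\|(\tilde\Omega-\Omega)W_2^{1/2}\|_F^2\le Cp/L^9,\qquad\|\tilde\Omega/\vartheta\|_1\le Cpm/L^3.$$
The second bound leaves at most $\exp(Cpm/L^2)$ possibilities for $\tilde\Omega$.

Let $\Pi$ project onto the right singular vectors of $\tilde\Omega$ with singular values at most $L^{-3}$. At most $8p/L^3$ eigenvalues of $\Omega$ are below $2L^{-3}$. Mirsky's inequality for singular values therefore gives $\operatorname{rank}\Pi\le Cp/L^3$. Also $\|\Omega W_2^{1/2}\|_F^2\le4m^2L^2/p=o(p/L^9)$, so
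$$\|(I-\Pi)W_2^{1/2}\|_F^2\le L^6\|\tilde\Omega W_2^{1/2}\|_F^2\le Cp/L^3.$$
As $\|W_2\|_{\rm op}\le L^2p/m$, it follows that $\|W_2-\Pi W_2\Pi\|_F^2\le Cp^2/(mL)$.

Let $Y$ record $\tilde\Omega$ and, to precision $p^{-10}$, the value of $\lambda$, a Gram factor of $W_1$, and a Gram factor of $\Pi W_2\Pi$. The last is written in an orthonormal basis of the range of $\Pi$ determined by $\tilde\Omega$. Each factor has $O(pm/L^2)$ entries, so $\mathcal H\le Cpm/L$. The label $Y$ determines a rounded penalty $\tilde\lambda$ and a matrix $\tilde W$ with
$$\|W-\tilde W\|_F^2\le Cp^2/(mL).$$

Construct $X^\circ$ by (4.12) and put $S^\circ=X^{\circ T}X^\circ/m$. Both $X$ and $X^\circ$ have operator norm $O_P(\sqrt p)$, so $\|S-S^\circ\|_F^2=O_P(p^2/(mL))$. By (2.1), all but $o_P(p^2)$ edges satisfy
$$\big|\,|\tilde W_{ij}-S^\circ_{ij}|-\tilde\lambda\,\big|\le2L^{-1/4}/\sqrt m.$$
Given $Y$ and $x_i^\circ$, the variable $S^\circ_{ij}$ is Gaussian with variance at least $c_0|x_i^\circ|^2/m^2$. Each pair $i\ne j$ therefore satisfies the last display with probability at most $CL^{-1/4}+o(1)$. Hence $|\hat E(\lambda)|=o_P(p^2)$, contradicting the definition of $\mathcal F$. ∎

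### 4.3 When StARS Stops

Fix $0<\beta<1/2$, and let $\theta_\beta=(1-\sqrt{1-2\beta})/2$ be the smaller root of $2\theta(1-\theta)=\beta$.

**Theorem 4.3 (Stopping Transition).**

*(i) Under (C1) and (C2), for any $n\ge b$ and $N\ge1$,*
$$\mathbb E\sup_{\lambda>0}\hat D_b(\lambda)\to0.$$
*Thus, with probability tending to one, StARS selects the smallest penalty in its grid, even if the grid depends on the data.*

*(ii) Suppose instead that $\Sigma=I$, $p\ge2$, $\limsup p/b<1/\theta_\beta$, $b/n\to0$ and $N\to\infty$. Then there are deterministic penalties $\lambda_*>0$ with $\mathbb P(\hat D_b(\lambda_*)>\beta)\to1$.*

*Proof.* (i) Since $2\hat\theta(1-\hat\theta)\le2\hat\theta$, the instability is at most twice the average density of the $N$ graphs. Each subsample consists of $b$ independent observations, so Theorem 4.2 applies to it.

(ii) We first show that, almost surely, every degree is at least $\min(m,p-1)$ for all small $\lambda$. If $p\le m$, then $\Omega\to S^{-1}$, which almost surely has no zero entry.

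If $p>m$, let $P$ project onto the null space of $X$. By (2.1), $PWP\preceq\lambda pP$, so $\lambda\Omega\succeq\lambda(PWP)^+\succeq P/p$. Also by (2.1), $\lambda\Omega$ stays bounded as $\lambda\to0$, and $\langle S,\lambda\Omega\rangle\le\lambda p$. Every limit point $\Theta$ thus has $X\Theta=0$ and $\Theta_{jj}\ge P_{jj}/p$. Almost surely, any $m$ columns of $X$ are linearly independent. Then $P_{jj}>0$, and each column of $\Theta$ has at least $m+1$ nonzero entries. This proves the degree bound.

By symmetry, all pairs have the same selection probability $\theta(\lambda)$. It is continuous, because the graph is a function of $X/\sqrt\lambda$, whose law is continuous in total variation. It tends to zero as $\lambda\to\infty$, and Fatou's lemma gives
$$\liminf_{\lambda\to0}\theta(\lambda)\ge\min\{1,m/(p-1)\}.$$
So there is a constant $\theta_*\in(\theta_\beta,1/2]$ such that, for large $b$, $\theta(\lambda_*)=\theta_*$ for some $\lambda_*$.

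The variance bound for $U$-statistics (Hoeffding, 1948) gives $\operatorname{Var}\hat\theta_{ij}\le(b/n+1/N)/4$. Therefore
$$\mathbb E|\hat D_b(\lambda_*)-2\theta_*(1-\theta_*)|\le\sqrt{b/n+1/N}\to0,$$
and $2\theta_*(1-\theta_*)>\beta$. ∎

Part (i) is compatible with the partial sparsistency theorem of Liu et al. (2010), but it limits what that theorem says. Under (C1) and (C2), their condition (A1) holds over the entire grid. Their conclusion then amounts to the statement that the least regularized graph in the grid contains the true graph.

## 5 Examples

**Low rank is not enough.** Let $S=\mathbf 1\mathbf 1^T$ and $0<\lambda<1$, with the diagonal penalized. The matrix $W=(1-\lambda)\mathbf 1\mathbf 1^T+2\lambda I$ satisfies the optimality conditions, and its inverse has no zero entry. By continuity, all nearby matrices $S$ also give the complete graph. So Theorem 4.2 cannot follow from rank and general position, as the lasso bound does.

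**The population path may be dense.** The matrix $\Sigma=(I+\mathbf 1\mathbf 1^T/p)/2$ satisfies (C1). The same calculation shows that the glasso applied to $\Sigma$ gives the complete graph for $\lambda<1/(2p)$. Under (C2), the sample path nevertheless has vanishing density at every penalty.

**Low instability need not mean that edges replicate.** Let $\Sigma=I$, assume (C2), and fix any deterministic penalty. An edge found in one sample of size $b$ reappears in an independent sample with probability $\theta(\lambda)$. By Theorem 4.2 this tends to zero uniformly in $\lambda$, although every penalty passes the StARS test.

**The default settings.** For $\beta=0.05$ we have $1/\theta_\beta\approx38.97$. Take $b=\lfloor10\sqrt n\rfloor$ and $N\to\infty$. For independent variables the threshold is reached when $p\le380\sqrt n$. For every well-conditioned Gaussian model it is never reached when $p\asymp n^{\zeta}$ with $\zeta>1/2$, a range that includes problems with $p\ll n$. The experiments of Liu et al. (2010) all have $p<2b$, far from this range.

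## 6 Conclusions

When the dimension is polynomially larger than the sample size, the glasso path for well-conditioned Gaussian data contains no dense graph. An instability that is averaged over all pairs then stays below any fixed threshold, and the penalty chosen by StARS is set by the end of the grid. To avoid this, $\beta$ must tend to zero, the instability must be normalized differently, or $b$ must be at least $p^{1-o(1)}$.

Our proof gives no useful rate of convergence. It also leaves open the range between $p\asymp b$ and $p=b^{1+\alpha}$, and dimensions for which $\log p$ is a power of $b$. The degree bound in Theorem 4.3 shows that the maximal density is at least of order $b/p$. We conjecture that this is its true order.
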